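# INVARIANT DENSITY OF A REFLECTED DIFFUSION: THE EXACT ORDER OF THE SYMMETRIZED EULER SCHEME IN $C^{1,\alpha}$ DOMAINS.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a uniformly elliptic diffusion with smooth coefficients, reflected along a smooth transversal field in a bounded $C^{1,\alpha}$ domain of $\mathbb R^d$, $d\ge2$. We show that the symmetrized Euler scheme with step $h$ approximates its invariant density, locally uniformly inside the domain, with an error $O(h^{1/2+\alpha})$ if $\alpha<1/2$, $O(h\ln(1/h))$ if $\alpha=1/2$, and $O(h)$ if $\alpha>1/2$. For each $\alpha\le1/2$ we construct a reflected Brownian motion for which this order is attained at all small steps.

## 1. Introduction and main results.

Let $D$ be a bounded connected open subset of $\mathbb R^d$, $d\ge2$, whose boundary is of class $C^{1,\alpha}$ for some $0<\alpha<1$. Write $n(z)$ for the inward unit normal at $z\in\partial D$. Let $\sigma$ be a matrix field and $b,V$ be vector fields on $\mathbb R^d$, bounded together with all their derivatives, such that

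$$a=\sigma\sigma^*\ge a_0\,Id\quad\text{for some }a_0>0,\tag{1.1}$$
$$V(z)\cdot n(z)>0\quad\text{for all }z\in\partial D.\tag{1.2}$$

The reflected diffusion solves

$$dX_t=\sigma(X_t)dW_t+b(X_t)dt+V(X_t)dL_t,\qquad X_t\in\bar D,\tag{1.3}$$

where the continuous nondecreasing process $L$ grows only when $X\in\partial D$. We put $\mathcal L=\frac12\sum a_{ij}\partial^2_{ij}+b\cdot\nabla$ and $Vv=V\cdot\nabla v$.

Since $V$ is smooth and transversal, (1.3) has a unique strong solution, which is Feller (Dupuis and Ishii (1993), Case 1). It therefore has an invariant probability measure $\pi$, which is unique by Proposition 3.4 below. By ellipticity, $\pi$ has a smooth density $p$ in $D$.

Let $X^h$ be the symmetrized Euler scheme of Bossy, Gobet and Talay (2004), recalled in Section 2. Its rejection threshold $R$ is small and fixed throughout. Let $\pi^h$ be its invariant measure and $p^h$ the density of $\pi^h$. Cattiaux, León and Prieur (2017) study the estimators

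$$\hat\pi^h_n(f)=\frac1n\sum_{i=1}^nf(X^h_{ih}),\qquad \hat p^{n,h}(y)=\frac1{nb_n^d}\sum_{i=1}^nK\Big(\frac{y-X^h_{ih}}{b_n}\Big),\tag{1.4}$$

where $K$ is a smooth compactly supported probability density. For a smooth boundary they prove $|\pi^h(f)-\pi(f)|\le Ch^\gamma\|f\|_{C^5}$ for some $\gamma<1$, and this bias enters their mean square bounds.

We determine how far the exponent and the assumption on the boundary can be improved together. Set

$$\Gamma(h)=\begin{cases}h^{1/2+\alpha}&\text{if }\alpha<1/2,\\ h\ln(1/h)&\text{if }\alpha=1/2,\\ h&\text{if }\alpha>1/2.\end{cases}\tag{1.5}$$

**Theorem 1.6.** *Under the assumptions above, let $\mathcal C$ be a compact subset of $D$. There exist $C,h_0>0$ such that for all $h\le h_0$ and $f\in C^4(\bar D)$,*
$$|\pi^h(f)-\pi(f)|\le C\,\Gamma(h)\|f\|_{C^4},\qquad\sup_{\mathcal C}|p^h-p|\le C\,\Gamma(h).$$

**Theorem 1.7.** *Let $d\ge2$, $0<\alpha\le1/2$ and $b=0$. There exist a constant invertible $\sigma$ (the identity if $\alpha<1/2$), a bounded $C^{1,\alpha}$ domain $D$, a smooth field $V$ satisfying (1.2), a point $y\in D$, a function $f\in C_c^\infty(D)$ and $c,h_0>0$ such that for all $h\le h_0$,*
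$$|\pi^h(f)-\pi(f)|\ge c\,\Gamma(h),\qquad|p^h(y)-p(y)|\ge c\,\Gamma(h).$$

Thus, for smooth coefficients and a smooth reflection field, order one holds on every $C^{1,\alpha}$ domain if and only if $\alpha>1/2$. In particular it requires no bound on the curvature. Adding up the absolute values of the local errors gives only the exponent $(1+\alpha)/2$. The exponent is larger because the roughness of the boundary acts on the bias quadratically.

The first order results known to us need many more derivatives. Bossy et al. (2004) obtain order one at a finite time for a $C^5$ boundary. The closest work is Leimkuhler, Sharma and Tretyakov (2023). They obtain order one for ergodic averages of a symmetrized walk with bounded increments, for a boundary of class at least $C^4$. In much rougher domains, Burdzy and Chen (2008) and Chen and Li (2026) prove weak convergence of lattice chains to symmetric reflected diffusions. We know of no earlier lower bound for the symmetrized scheme caused by the roughness of the boundary.

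Several of our tools are borrowed. The use of a Poisson equation follows Mattingly, Stuart and Tretyakov (2010) and Leimkuhler et al. (2023), who also approximate the local time by twice the overshoot. The Schauder theory is that of Lieberman (1987) and Safonov (1995). The blow-up argument follows the method of Simon (1997), and one Liouville theorem adapts a classical proof of the Choquet–Deny theorem. Oscillations of wavelength $\sqrt h$, placed in the drift, are used for lower bounds by Chen, Chewi, Lu and Zhang (2026), among others.

Section 2 analyses one step of the scheme. Section 3 studies its invariant measure and proves Theorem 1.6. The examples are built in Section 4, and Section 5 draws the consequences for the estimators (1.4).

## 2. Study of one step of the symmetrized Euler scheme.

The domain will vary in Section 4, so we need uniform constants. Let $\mathcal D_M$ be the class of nonempty connected sets $D=\{\Xi>0\}$, where

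- $\|\Xi\|_{C^{1,\alpha}(\mathbb R^d)}\le M$ and $\Xi\le-1/M$ outside $B(0,M)$;
- $V\Xi\ge1/M$ on $\{|\Xi|<1/M\}$.

Every domain of Section 1 belongs to some $\mathcal D_M$. This class is compact for local $C^1$ convergence of $\Xi$, since nearby domains are isotopic along $V$.

Unless otherwise stated, $c,C,h_0$ depend only on $d,\alpha,M,R$ and the coefficients, and $h\le h_0$. We write $\varepsilon=\sqrt h$ and $\rho(x)=d(x,\partial D)$.

There are $s_0,R_0>0$ such that $(z,s)\mapsto z+sV(z)$ is a $C^1$ diffeomorphism from $\partial D\times(-s_0,s_0)$ onto an open set containing $\{\rho\le R_0\}$. Moreover $\rho(z+sV(z))\ge c|s|$, and the Jacobian is $V(z)\cdot n(z)+O(s)$. Fix $R\le R_0$.

From $x\in\bar D$, the scheme draws $Y=x+hb(x)+\varepsilon\sigma(x)\xi$, with $\xi$ standard Gaussian, and proceeds as follows.

1. If $Y\in\bar D$, then $X^h_h=Y$.
2. If $d(Y,D)>R$, then $X^h_h=x$.
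3. Otherwise $Y=Z-SV(Z)$ with $Z\in\partial D$ and $S>0$, and $X^h_h=Z+SV(Z)$.

We set $S=0$ in the first two cases. If $G_h(x,\cdot)$ is the density of $Y$, the transition kernel is

$$P^h(x,dy)=T_h(x,y)dy+r_h(x)\delta_x(dy),\qquad T_h(x,y)=G_h(x,y)+J(y)G_h(x,y^*).\tag{2.1}$$

Here $y^*=z-sV(z)$ when $y=z+sV(z)$. We have $J(y)=1+O(s)$ if $\rho(y^*)\le R$, and the second term is absent for all other $y$. Also $r_h\le Ce^{-c/h}$. Since $|x-y^*|\ge cs$, we have $T_h(x,y)\le C\varepsilon^{-d}e^{-c|x-y|^2/h}$.

For a bounded Borel function $q$ on $\bar D$, define
$$qP^h(y)=\int_Dq(x)T_h(x,y)dx+r_h(y)q(y),$$
$$[q]_\varepsilon=\sup_{x,y}\frac{|q(x)-q(y)|}{(|x-y|+\varepsilon)^\alpha},\qquad\|q\|_\varepsilon=\sup|q|+[q]_\varepsilon .$$
For fixed $h$ the kernel $T_h$ is bounded below, so Doeblin's theorem gives a unique $\pi^h$. We use the version of $p^h$ for which $p^h=p^hP^h$ at every point of $\bar D$. It is bounded by $C\varepsilon^{-d}$.

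On $\partial D$, with surface measure $dz$, put
$$\nu=V\cdot n,\qquad\varsigma=\sqrt{n\cdot an}\,/\nu,\qquad\kappa=\tfrac12\nu\varsigma^2.$$
Let $\bar\Phi$ be the standard Gaussian tail function.

**Lemma 2.2.** *(1) On $\bar D$, $|qP^h-q|\le C\|q\|_\varepsilon\,\varepsilon^\alpha$.*

*(2) Under the initial measure $q(x)dx$, the pair $(Z,S)$ has on $\{S>0\}$ a density $m_q$ with respect to $dz\,ds$, and*
$$\Big|m_q(z,s)-q(z)\nu(z)\bar\Phi\Big(\frac s{\varepsilon\varsigma(z)}\Big)\Big|\le C\|q\|_\varepsilon\,\varepsilon^\alpha e^{-2s/\varepsilon}\qquad\text{for all }s>0.$$

*Proof.* Let $y=z-sV(z)$ with $0\le s<s_0$, and let $H_z=\{x:(x-z)\cdot n(z)>0\}$. For $x\in D\cup H_z$ we have $|x-y|\ge c(s+|x-z|)$. In addition,
$$D\triangle H_z\subset\{x:|(x-z)\cdot n(z)|\le C|x-z|^{1+\alpha}\}.$$
In $\int_Dq(x)G_h(x,y)dx$, replace successively $q(x)$ by $q(z)$, then $(a(x),b(x))$ by $(a(z),0)$, then $D$ by $H_z$. The substitution $x=z+\varepsilon w$ shows that each replacement costs at most $C\|q\|_\varepsilon\varepsilon^\alpha e^{-cs^2/h}$. The resulting integral is $q(z)\bar\Phi(s/(\varepsilon\varsigma(z)))$.

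Multiplying by the Jacobian gives (2) when $\rho(y)\le R$. For the remaining $s$ we have $m_q=0$ and $s\ge c$, so the Gaussian tail is itself within the stated error.

By the Gaussian bound on $T_h$, it suffices to prove (1) for $q=1$. We have $\int_{\mathbb R^d}G_h(x,y)dx=1+O(\varepsilon)$, which settles the case $\rho(y)\ge c$. For $y=z+sV(z)$ with $s$ small, exchange $D$ and its complement in the previous computation. This gives
$$\int_{D^c}G_h(x,y)dx=\bar\Phi\big(s/(\varepsilon\varsigma(z))\big)+O(\varepsilon^\alpha).$$
Up to $O(\varepsilon^\alpha)$, this missing mass equals $J(y)\int_DG_h(x,y^*)dx$. ∎

Introduce two boundary measures and a remainder operator:

$$\begin{gathered}\ell(g)=\mathbb E_\pi\int_0^1g(X_t)dL_t,\qquad\ell^h(g)=h^{-1}\mathbb E_{\pi^h}[2Sg(Z)],\\ \mathcal Rv(x)=h^{-1}\mathbb E_x[v(X^h_h)-v(x)-2S\,Vv(Z)]-\mathcal Lv(x).\end{gathered}\tag{2.3}$$

The measure $\ell$ is finite, by Itô's formula for a smooth $v$ with $Vv\ge1$ on $\partial D$. Stationarity gives, for $v\in C^2(\bar D)$,

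$$\pi(\mathcal Lv)+\ell(Vv)=0,\qquad\pi^h(\mathcal Lv)+\ell^h(Vv)=-\pi^h(\mathcal Rv).\tag{2.4}$$

Since $\int_0^\infty s\bar\Phi(s)ds=1/4$, Lemma 2.2 yields

$$h^{-1}\int_0^\infty2s\,m_q(z,s)ds=\kappa(z)q(z)+O(\|q\|_\varepsilon\varepsilon^\alpha).\tag{2.5}$$

For $q=p^h$, the left side is the density of $\ell^h$.

When $v$ is defined on $\mathbb R^d$, we can write $\mathcal R=\mathcal R_1+\mathcal R_2+\mathcal R_3$, where

$$\begin{aligned}\mathcal R_1v(x)&=h^{-1}\mathbb E_x[v(Y)-v(x)]-\mathcal Lv(x),\\ \mathcal R_2v(x)&=h^{-1}\mathbb E_x[\Theta(Z,S);\,S>0],\\ \mathcal R_3v(x)&=h^{-1}\mathbb E_x[v(x)-v(Y);\,d(Y,D)>R],\end{aligned}\tag{2.6}$$

and $\Theta(z,s)=v(z+sV(z))-v(z-sV(z))-2s\,Vv(z)$.

A *frozen model* is the scheme in a half-space $H$, with $\sigma$ and $V$ constant, $b=0$ and $R=\infty$. Its operators carry a superscript $0$. For such a model and $q=1$, the proof of Lemma 2.2 has no error terms. Hence Lebesgue measure on $H$ is invariant, and (2.5) is exact. The vector $\kappa V-\frac12an$ is tangent to $\partial H$, so for compactly supported $v$,

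$$\int_H\mathcal L^0v+\int_{\partial H}\kappa\,Vv=0,\qquad\text{and therefore}\qquad\int_H\mathcal R^0v=0.\tag{2.7}$$

The next lemma transfers this cancellation to $D$. Call $v\in C^5(\mathbb R^d)$ an *$r$-atom*, $0<r\le1$, if it is supported in a ball $\bar B(x_0,r)$ with $x_0\in\bar D$, and $|\nabla^jv|\le r^{-j}$ for $0\le j\le5$.

**Lemma 2.8.** *Every $r$-atom satisfies*

$$\Big|\int_D\mathcal Lv+\int_{\partial D}\kappa\,Vv\Big|\le Cr^{d-2+\alpha},\tag{2.9}$$
$$\Big|\int_Dq\,\mathcal Rv\Big|\le C\|q\|_\varepsilon\,h\,r^{d-2}(r+\varepsilon)^{\alpha-2}.\tag{2.10}$$

*Proof.* Assume $\|q\|_\varepsilon=1$. Let $z_0$ be a boundary point nearest to $x_0$, and use the frozen model given by $H=H_{z_0}$, $\sigma(x_0)$ and $V(z_0)$.

The ball $B(x_0,\rho(x_0))$ lies in $D\cap H$. So every point $x$ of $\partial D$, $\partial H$ or $D\triangle H$ satisfies $|x-z_0|\le2|x-x_0|$. This has three consequences inside a ball $B(x_0,t)$.

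- The set $D\triangle H$ has volume at most $Ct^{d+\alpha}$.
- For small $t$, the two boundaries correspond by orthogonal projection, which moves points by $O(t^{1+\alpha})$ and has Jacobian $1+O(t^\alpha)$.
- On $\partial D$, the functions $V,\nu,\varsigma$ differ from their frozen values by $O(t^\alpha)$.

When $t$ is not small, the comparisons below follow by bounding the two terms separately. Taking $t=r$ and comparing with (2.7) proves (2.9).

Suppose $r\le\varepsilon$. By (2.5),
$$\int_Dq\,\mathcal Rv=h^{-1}\int_D(qP^h-q)v-\int_{\partial D}\big(\kappa q+O(\varepsilon^\alpha)\big)Vv-\int_Dq\,\mathcal Lv .$$
On the support of $v$ we have $q=q(x_0)+O(\varepsilon^\alpha)$. Lemma 2.2(1) and (2.9) then bound this expression by $C\varepsilon^\alpha r^{d-2}$, as required.

Suppose $r>\varepsilon$. Since $\int_D|\mathcal R_3v|\le Cr^de^{-c/h}$, it suffices by (2.7) to prove
$$\int_Dq\,\mathcal R_iv=q(x_0)\int_H\mathcal R_i^0v+O(hr^{d-4+\alpha}),\qquad i=1,2.$$

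Let $\mathcal L_x$ be $\mathcal L$ with its coefficients frozen at $x$. Then

$$\mathcal R_1v(x)=h\int_0^1(1-t)\,\mathbb E\big[(\mathcal L_x^2v)\big(x+thb(x)+\sqrt{th}\,\sigma(x)\xi\big)\big]dt.\tag{2.11}$$

Consequently
$$|\mathcal R_1v(x)|\le Chr^{-4}e^{-|x-x_0|/r},\qquad|\mathcal R_1v(x)-\mathcal R_1^0v(x)|\le Chr^{-3}e^{-|x-x_0|/r}.$$
Together with $[q]_\varepsilon\le1$ and the volume bound on $D\triangle H$, this proves the case $i=1$.

For $i=2$, Taylor's formula gives
$$\Theta(z,s)=\tfrac12\int_{-s}^s(s-|s'|)^2\,\nabla^3v(z+s'V(z))[V(z),V(z),V(z)]\,ds'.$$
Fix $s$ and put $t=r+Cs$. Both $\Theta$ and $\Theta^0$ are bounded by $Cs^3r^{-3}$ and vanish outside $B(x_0,t)$. At corresponding boundary points,
$$|\Theta-\Theta^0|\le Cs^3r^{-4}t^{1+\alpha},\qquad|m_q-q(x_0)m_1^0|\le Ct^\alpha e^{-s/\varepsilon}.$$
The area involved is $O(t^{d-1})$. The total error is therefore at most
$$Ch^{-1}\int_0^\infty s^3r^{-4}(r+Cs)^{d+\alpha}e^{-s/\varepsilon}ds\le Chr^{d-4+\alpha}.\qquad∎$$

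## 3. The invariant measure of the scheme.

### 3.1. Regularity of its density.

To use (2.10) with $q=p^h$, we need a bound on $\|p^h\|_\varepsilon$. It rests on two Liouville theorems.

**Lemma 3.1.** *Consider a frozen model in a half-space $H$, or in $H=\mathbb R^d$. A continuous function $q$ on $\bar H$ is constant in each of the following cases.*

*(1) $|q(w)-q(w')|\le(1+|w-w'|)^\alpha$, and $q=qP^0$ for some step size.*

*(2) $|q(w)-q(w')|\le|w-w'|^\alpha$, and $\int_Hq\,\mathcal L^0\chi+\int_{\partial H}\kappa q\,V\chi=0$ for all $\chi\in C_c^\infty(\mathbb R^d)$.*

*Proof.* (1) Let $e$ be a vector with $H+e=H$. The function $q_e=q(\cdot+e)-q$ is bounded and invariant under $P^0$. Let $m$ be its supremum. Constants are invariant, so $m-q_e\ge0$ is invariant too.

Choose $w$ with $m-q_e(w)\le\eta$, and a unit ball $B\subset H$ centred within distance $1$ of $w$. Since $T^0\ge G^0$, the mean of $m-q_e$ on each ball $B+je$, $0\le j<N$, is at most $C_N\eta$. Summing over $j$ gives
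$$Nm-NC_N\eta\le(1+N|e|)^\alpha.$$
Letting $\eta\to0$ and then $N\to\infty$ yields $m\le0$. The same holds for $-e$, so $q_e=0$.

This settles the case $H=\mathbb R^d$. In a half-space, $q$ depends only on the distance to $\partial H$. Its even extension to $\mathbb R$ is invariant under a Gaussian convolution, and the same argument shows that it is constant.

(2) We have $\mathcal L^0q=0$ in $H$. Interior estimates give $|\nabla q|\le Ct^{\alpha-1}$, where $t$ is the distance to $\partial H$, and they give $\nabla q=0$ if $H=\mathbb R^d$.

In a half-space we may mollify $q$ in the tangential variables. Its tangential derivatives of positive order are then bounded and continuous on $\bar H$. Integrating $\mathcal L^0q=0$ once in $t$, starting from $t=1$, shows that $\partial_tq$ is also bounded and continuous on $\bar H$.

Green's formula and a tangential integration by parts now give $V^*q=0$ on $\partial H$, where $V^*=an-\kappa V$. Note that $V^*\cdot n=\frac12n\cdot an>0$. The function $V^*q$ is bounded, $\mathcal L^0$-harmonic and zero on $\partial H$, so it vanishes. Hence $\nabla q$ is constant along each half-line $w+\mathbb R_+V^*$. It tends to $0$ along this half-line, so $\nabla q=0$. ∎

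**Proposition 3.2.** *We have $\|p^h\|_\varepsilon\le C$ for all $D\in\mathcal D_M$ and $h\le h_0$.*

*Proof.* Put $\Lambda=[p^h]_\varepsilon\le C\varepsilon^{-d-\alpha}$. Averaging over $D\cap B(x,t)$ gives
$$\sup p^h\le Ct^{-d}+\Lambda(t+\varepsilon)^\alpha,\qquad0<t\le1.$$
So it is enough to bound $\Lambda$. Suppose that $\Lambda\to\infty$ along a sequence of domains and steps, whose index we omit. Then $h\to0$ and $\sup p^h=o(\Lambda)$.

Choose $x,x'$ with $|p^h(x)-p^h(x')|\ge\Lambda r^\alpha/2$, where $r=|x-x'|+\varepsilon$. Then $r\to0$. On $(\bar D-x)/r$, define
$$q^h(w)=\frac{p^h(x+rw)-p^h(x)}{\Lambda r^\alpha}.$$
This function vanishes at $0$, has modulus at least $1/2$ at a point of the unit ball, and satisfies
$$|q^h(w)-q^h(w')|\le(|w-w'|+\varepsilon/r)^\alpha.$$
Along a subsequence, $x$ converges, $\varepsilon/r\to\vartheta\in[0,1]$, and the rescaled domains converge locally in $C^1$ to a half-space or to $\mathbb R^d$. Call the limit $H$.

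*Case $\vartheta>0$.* By Lemma 2.2(1), the constant $p^h(x)$ is invariant under $P^h$ up to an error $O(\varepsilon^\alpha\sup p^h)=o(\Lambda r^\alpha)$. Hence $q^h$ is invariant under the rescaled kernel, up to an error that tends to $0$ locally uniformly.

The rescaled kernels converge, with Gaussian domination, to the frozen kernel with step $\vartheta^2$. Take a local weak-$*$ limit of $q^h$. The approximate invariance turns this into locally uniform convergence to a continuous function $q$. It satisfies (1) of Lemma 3.1 and is not constant, a contradiction.

*Case $\vartheta=0$.* A subsequence of $q^h$ converges locally uniformly to a nonconstant $\alpha$-Hölder function $q$. For $\chi\in C_c^\infty(\mathbb R^d)$, the function $v=\chi((\cdot-x)/r)$ is a fixed multiple of an atom of radius comparable to $r$. By (2.4), (2.5) and Lemma 2.8,
$$\int_D(p^h-p^h(x))\mathcal Lv+\int_{\partial D}\kappa(p^h-p^h(x))Vv=O\big(\Lambda hr^{d-4+\alpha}+\Lambda\varepsilon^\alpha r^{d-2}+r^{d-2+\alpha}\sup p^h\big).$$
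The right side is $o(\Lambda r^{d-2+\alpha})$. Dividing by $\Lambda r^{d-2+\alpha}$ and passing to the limit shows that $q$ satisfies (2) of Lemma 3.1, again a contradiction. ∎

**Corollary 3.3.** *Let $r\le1$ and let $v$ be $C^5$ on the $r$-neighbourhood of $D$. Then*
$$|\pi^h(\mathcal Rv)|\le Chr^{-2}(r+\varepsilon)^{\alpha-2}\int_D\max_{0\le j\le5}\ \sup_{B(x,r)}r^j|\nabla^jv|\,dx.$$

*Proof.* Take a smooth partition of unity on $\bar D$ at scale $r$, subordinate to balls $B(x_i,r/2)$ with $x_i\in\bar D$ and bounded overlap. On $\bar D$ it writes $v$ as a combination $\sum c_iv_i$ of $r$-atoms. Each $|c_i|$ is at most $C$ times the integrand at any point of $D\cap B(x_i,r/2)$, a set of volume at least $cr^d$. Now apply (2.10) and Proposition 3.2. ∎

### 3.2. The error for an observable.

We use the following result of Safonov (1995); see also Lieberman (1987) and the account in Dong and Li (2019). *In a bounded $C^{1,\alpha}$ domain, under (1.1) and (1.2), the map $u\mapsto(\mathcal Lu-u,Vu-u)$ is an isomorphism from $C^{2,\alpha}(\bar D)$ onto $C^\alpha(\bar D)\times C^{1,\alpha}(\partial D)$. The norm of its inverse is controlled by the ellipticity and obliqueness constants, the norms of the coefficients and the $C^{1,\alpha}$ character of the domain.*

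Define
$$|f|_*=\|f\|_{C^\alpha(\bar D)}+\max_{1\le j\le4}\sup_D\rho^{j-\alpha}|\nabla^jf|.$$

**Proposition 3.4.** *If $|f|_*+\|g\|_{C^{1,\alpha}(\partial D)}\le1$, there are a function $u$ and a constant $c_0$ with $\mathcal Lu=f-c_0$ in $D$, $Vu=g$ on $\partial D$, and*
$$\|u\|_{C^{2,\alpha}(\bar D)}\le C,\qquad|\nabla^ju|\le C\rho^{2+\alpha-j}\quad(j=3,4,5).$$
*If $g=0$, then $c_0=\pi(f)$ for every invariant probability measure $\pi$.*

*Proof.* The map $(u,c_0)\mapsto(\mathcal Lu+c_0,Vu,\int_Du)$ is a compact perturbation of an isomorphism. On its kernel, (2.4) gives $c_0=0$. The strong maximum principle and Hopf's lemma, which holds in $C^{1,\alpha}$ domains, then give $u=0$. So the map is invertible.

Its inverse is bounded uniformly on $\mathcal D_M$. Otherwise there would be pairs of norm one whose images tend to $0$. By the quoted estimate, $\|u\|_{C^{1,\alpha}}+|c_0|$ would stay bounded below. A subsequence would then converge to a nonzero element of the kernel for a limit domain.

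Let $\Pi_x$ be the second order Taylor polynomial of $u$ at $x$. On $B(x,\rho(x)/2)$ we have $|u-\Pi_x|\le C\rho(x)^{2+\alpha}$, and $|\nabla^j\mathcal L(u-\Pi_x)|\le C\rho(x)^{\alpha-j}$ for $0\le j\le4$. Interior Schauder estimates give the remaining bounds. The last assertion follows from (2.4). ∎

**Theorem 3.5.** *Uniformly on $\mathcal D_M$,*
$$|\pi^h(f)-\pi(f)|\le C\Gamma(h)|f|_*,\qquad|\ell^h(g)-\ell(g)|\le C\Gamma(h)\|g\|_{C^{1,\alpha}(\partial D)}.$$

*Proof.* By (2.4), it suffices to show $|\pi^h(\mathcal Ru)|\le C\Gamma(h)$ for the function $u$ of Proposition 3.4. We use Whitney's construction at each dyadic scale $r\le1$.

Choose a maximal $r$-separated family $(z_i)$ in $\partial D$. Choose $\chi_i\in C_c^\infty(B(z_i,3r))$ with $|\nabla^j\chi_i|\le Cr^{-j}$ and $\sum\chi_i=1$ on $\{\rho\le r\}$. Put
$$u_r=\sum_i\chi_i\Pi_{z_i}+\Big(1-\sum_i\chi_i\Big)u.$$
This function is $C^5$ on the $r$-neighbourhood of $D$, the last term being read as $0$ outside $D$.

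At points within distance $Cr$ of $z,z'\in\partial D$, we have $|\nabla^j(\Pi_z-\Pi_{z'})|\le Cr^{2+\alpha-j}$ for $j\le5$. The same bound holds for $u-\Pi_z$ at such points of $D$, provided $j\le2$ or $\rho\ge r/2$.

It follows that $u_r\to u$ in $C^2(\bar D)$ and that $u_1$ is bounded in $C^5$. Subtracting one nearby $\Pi_z$ from both $u_{r/2}$ and $u_r$ also gives
$$|\nabla^j(u_{r/2}-u_r)|\le Cr^{2+\alpha-j}\mathbf 1_{\{\rho\le3r\}},\qquad j\le5,$$
on the $r/2$-neighbourhood of $D$. The set $\{\rho\le4r\}$ has volume $O(r)$. Corollary 3.3 therefore yields
$$|\pi^h(\mathcal Ru)|\le Ch\sum_{r\text{ dyadic}}r^{1+\alpha}(r+\varepsilon)^{\alpha-2}\le C\varepsilon^{1+2\alpha}+Ch\sum_{\substack{r\text{ dyadic}\\ \varepsilon\le r\le1}}r^{2\alpha-1}\le C\Gamma(h).\qquad∎$$

### 3.3. The error for the density.

*End of the proof of Theorem 1.6.* Constants may now depend on $D$ and on the compact sets involved.

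Let $Q^hv(x)=\mathbb E_xv(Y)$ for $x\in\mathbb R^d$. The operator $A_h=(I-Q^h)/h$ has symbol
$$A_h(x,\zeta)=h^{-1}\big(1-e^{-h(\frac12\zeta\cdot a(x)\zeta-ib(x)\cdot\zeta)}\big).$$
For $|\zeta|\ge1$, uniformly in $h\le1$,
$$|A_h(x,\zeta)|\ge c\min(|\zeta|^2,h^{-1}),\qquad|\partial_x^\beta\partial_\zeta^{\beta'}A_h(x,\zeta)|\le C_{\beta\beta'}\min(|\zeta|^2,h^{-1})\,|\zeta|^{-|\beta'|}.$$
These symbols are thus uniformly hypoelliptic. The usual construction (Hörmander (1985), Section 22.1) gives parametrices bounded in $S^0_{1,0}$, with uniformly smoothing remainders.

For a finite signed measure $\mu$, write $\mu A_h=(\mu-\mu Q^h)/h$. By transposition, for open sets $U\Subset U'\Subset D$ and every $m$,

$$\|\mu\|_{H^m(U)}\le C_m\big(\|\mu A_h\|_{H^m(U')}+\|\mu\|_{H^{-d-5}(\mathbb R^d)}\big).\tag{3.6}$$

Let $\tilde p^h$ be the smooth density of $\pi^hQ^h$. By (2.1), $p^h-\tilde p^h=O(e^{-c/h})$ on compact subsets of $D$. Hence $(\pi^hQ^h)A_h=h^{-1}(\pi^h-\pi^hQ^h)Q^h$ is $O(h)$ in every $H^m(U')$.

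The symbol of $h^{-1}(A_h+\mathcal L)$ is bounded in $S^4_{1,0}$. Since $p$ is smooth and $\mathcal L^*p=0$ in $D$, pseudolocality shows that $\pi A_h$ is also $O(h)$ in every $H^m(U')$.

By Theorem 3.5, $\mu=\pi^hQ^h-\pi$ has norm $O(\Gamma(h))$ in $H^{-d-5}$. Now (3.6) and the Sobolev embedding finish the proof. ∎

Applied to $\mu=\pi^hQ^h$, (3.6) bounds all derivatives of $\tilde p^h$ locally in $D$. Using the bound on $h^{-1}(A_h+\mathcal L)$ once more, we obtain

$$p^h-\tilde p^h=O(e^{-c/h})\quad\text{and}\quad\mathcal L^*\tilde p^h=O(h)\quad\text{on compact subsets of }D.\tag{3.7}$$

## 4. Boundaries for which the error is maximal.

### 4.1. Construction and first reductions.

In this section $\alpha\le1/2$, and points are written $(x,x_d)$ with $x\in\mathbb R^{d-1}$. We take
$$\mathcal L=\tfrac12\Delta+\tau\,\partial_1\partial_d,\qquad\lambda=\sqrt{1-\tau^2}+i\tau,$$
with $\tau=0$ if $\alpha<1/2$ and $\tau=1/2$ if $\alpha=1/2$. Then $\mathcal Le^{ikx_1-\lambda kx_d}=0$.

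Let $D_0\subset\{x_d>0\}$ be a smooth bounded convex domain containing $\{|x|<4,\ 0<x_d<4\}$. Let $V$ be a smooth field that satisfies (1.2) on $\partial D_0$ and equals $e_d$ near $\{|x|\le4,\ x_d=0\}$. The invariant measure $\pi_0$ in $D_0$ has a smooth positive density $p_0$ on $\bar D_0$ (Cattiaux (1992)).

Fix any $y\in D_0$. Let $f$ be a smooth probability density, radial about $y$ for the metric $a^{-1}$, and supported in a closed ellipsoid $\mathcal E\subset D_0$ which is a ball about $y$ for that metric. Let $u_0\in C^\infty(\bar D_0)$ solve $\mathcal Lu_0=f-\pi_0(f)$ with $Vu_0=0$, and extend it to a function in $C_c^\infty(\mathbb R^d)$. Put $\theta(x)=\partial_d^2u_0(x,0)$.

The function $\theta$ does not vanish identically on $\{|x|<1\}$. If it did, $w=\partial_du_0$ would have zero Cauchy data there. Since $\mathcal Lw=0$ on the connected set $D_0\setminus\mathcal E$, it would vanish on that set. We would then obtain
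$$0=\int_{D_0}x_d\,\mathcal Lw=\int_{D_0}x_d\,\partial_df=-1.$$
We can therefore choose $\psi\in C_c^\infty(\{|x|<1\})$ such that

$$W=\int\theta(x)\psi(x)^2p_0(x,0)\,dx\ne0.\tag{4.1}$$

For integers $N\ge2$ and $j_0\ge1$, let $\mathcal F=\{N^j:j\ge j_0\}$ and $\eta=N^{-\alpha j_0}$. Define the Weierstrass type function

$$\varphi(x)=\psi(x)\sum_{k\in\mathcal F}k^{-1-\alpha}\cos(kx_1).\tag{4.2}$$

**The domain $D$ is obtained from $D_0$ by replacing the flat piece $\{|x|\le1,\ x_d=0\}$ of its boundary by the graph of $\varphi$.**

We have $\|\varphi\|_{C^{1,\alpha}}\le C$ and $\|\varphi\|_{C^1}\le C\eta$. For small $\eta$, all these domains contain $\mathcal E$ and belong to one class $\mathcal D_M$. We fix $R\le R_0$ for this class.

Below, $k$ and $k'$ range over $\mathcal F$. The constants $C$ and those in $O(\cdot)$ are independent of $N,j_0,k,h$. We write $o(1)$ for a quantity satisfying
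$$\lim_{j_0\to\infty}\ \limsup_{h\to0}|o(1)|=0,$$
uniformly in the frequencies under consideration, the other parameters being fixed.

Put $P(x)=p^h(x,\varphi(x))$ and $\omega=\theta\psi$. By Proposition 3.2, along any sequence with $j_0\to\infty$ and $h\to0$, a subsequence of $p^h$ converges uniformly to a continuous density on $\bar D_0$. By (2.4) and Corollary 3.3, the limit annihilates $\mathcal Lv$ for every smooth $v$ with $Vv=0$ on $\partial D_0$. It is therefore $p_0$. In particular,

$$\int\omega\psi P\,dx=W+o(1),\qquad\inf_{\bar D}p^h\ge\min p_0-o(1).\tag{4.3}$$

On the graph we have $\nu\,dz=dx$ and $\varsigma^2=1-2\tau\partial_1\varphi+|\nabla\varphi|^2$. By (2.5), the density of $\ell^h$ there is $\frac12\varsigma^2P+O(\varepsilon^\alpha)$ with respect to $dx$.

We shall often use the following bound, obtained by translating by half a period. If $F$ is supported in $\{|x|\le2\}$ and $|l|\ge k/2$, then

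$$\Big|\int e^{ilx_1}F\,dx\Big|\le C\operatorname{osc}_kF,\qquad\operatorname{osc}_kF=\sup_{|x-x'|\le2\pi/k}|F(x)-F(x')|.\tag{4.4}$$

Regard $\omega\cos kx_1$ as a function on the graph, extended by zero to the rest of $\partial D$. Set
$$J^h_k=\ell^h(\omega\cos kx_1),\qquad J_k=\ell(\omega\cos kx_1).$$
Let $\varphi_k$ be the part of (4.2) with frequencies $k'<k$, and define
$$E_k=\exp\big(ikx_1-\lambda k(x_d-\varphi_k(x))\big),\qquad v_k=-\frac{\omega E_k}{\lambda k}.$$
Thus $\partial_dv_k=\omega E_k$.

**Lemma 4.5.** *(1) We have*
$$\pi^h(f)-\pi(f)=-\sum_kk^{-1-\alpha}(J_k^h-J_k)+o(1)\Gamma(h).$$

*(2) If $k\varepsilon\ge1$, then $|J_k^h|+|J_k|\le C\varepsilon^\alpha$.*

*(3) If $k\varepsilon\le1$, then $|\pi^h(\mathcal Rv_k)|\le Chk^{2-\alpha}$. Moreover, for any $k^*\le1/\varepsilon$,*
$$\sum_{k\le k^*}k^{-1-\alpha}(J_k^h-J_k)=-\sum_{k\le k^*}k^{-1-\alpha}\operatorname{Re}\pi^h(\mathcal Rv_k)+O(\eta\,\Gamma(h)).$$

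*Proof.* (1) The smooth function $\mathcal Lu_0-f+\pi_0(f)$ vanishes on $D_0$, so its $C^4(\bar D)$ norm is $O(\eta)$. On the graph,
$$Vu_0=\theta\varphi+\varphi^2F(x,\varphi)$$
with $F$ smooth, and the last term has $C^{1,\alpha}$ norm $O(\eta)$. On the rest of $\partial D$, $Vu_0=0$.

Subtract the two identities (2.4) for $v=u_0$. Theorem 3.5 bounds the two small terms by $C\eta\Gamma(h)$, and Corollary 3.3 gives $\pi^h(\mathcal Ru_0)=O(h)$. Since $h/\Gamma(h)\to0$, (1) follows.

(2) The formula for the density of $\ell^h$ and (4.4) give $|J_k^h|\le C(k^{-1}+\varepsilon)^\alpha$ for all $k$. Letting $h\to0$ gives $|J_k|\le Ck^{-\alpha}$.

(3) We have

$$\begin{gathered}|\varphi-\varphi_k|\le Ck^{-1-\alpha},\qquad|\nabla(\varphi-\varphi_k)|\le Ck^{-\alpha},\qquad\|\varphi-\varphi_k\|_{C^{1,\alpha}}\le C,\\ |\nabla\varphi_k|\le C\eta,\qquad|\nabla^{j+1}\varphi_k|\le C_j(k/N)^{j-\alpha}\quad(j\ge1).\end{gathered}\tag{4.6}$$

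Since $x_d-\varphi(x)\ge\rho$ in $D$, it follows that $|\nabla^jE_k|\le C_jk^je^{-ck\rho}$ within distance $1/k$ of $D$. Corollary 3.3 with $r=1/k$ gives the first assertion.

For a function $B$ of $x$ alone, $\mathcal L(BE_k)=k^2(\mathcal TB)E_k$, where
$$\begin{aligned}\mathcal TB={}&\Big(\lambda(i-\tau\lambda)\partial_1\varphi_k+\frac{\lambda^2}2|\nabla\varphi_k|^2+\frac\lambda{2k}\Delta\varphi_k\Big)B\\&+\frac{(i-\tau\lambda)\partial_1B+\lambda\nabla\varphi_k\cdot\nabla B}k+\frac{\Delta B}{2k^2}.\end{aligned}$$
We have $k\ge N$ and $k^{-\alpha}\le\eta$. So (4.6) shows that, for $B=\mathcal T\omega$ and for $B=\mathcal T^2\omega$,

$$|B|\le C\eta,\qquad|\nabla^jB|\le C_jN^{\alpha-1}k^{j-\alpha}\quad(j\ge1).\tag{4.7}$$

Let $v=\operatorname{Re}\sum_{k\le k^*}k^{-1-\alpha}v_k$. By (4.7), $|\nabla^j\mathcal Lv_k|\le C_j\eta k^{1+j}e^{-ck\rho}$. For $t>0$ and $j\ge1$, lacunarity gives
$$\sum_kk^{-\alpha}\min(1,kt)\le Ct^\alpha,\qquad\sum_kk^{j-\alpha}e^{-ckt}\le C_jt^{\alpha-j}.$$
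Hence $|\mathcal Lv|_*\le C\eta$.

On the graph,
$$Vv_k-\omega e^{ikx_1}=\omega e^{ikx_1}\big(e^{-\lambda k(\varphi-\varphi_k)}-1\big),$$
which has $C^{1,\alpha}$ norm at most $Ck$ by (4.6). The rest of $\partial D$ meets the support of $v_k$ only where $x_d\ge4$, and there the norm of $Vv_k$ is $O(e^{-ck})$. So $Vv$ differs from $\sum_{k\le k^*}k^{-1-\alpha}\omega\cos kx_1$ by at most $C\sum_kk^{-\alpha}\le C\eta$ in $C^{1,\alpha}(\partial D)$. Now apply (2.4) to $v$, and use Theorem 3.5. ∎

### 4.2. The case $\alpha<1/2$.

Here $\tau=0$, and we take $N=2$. The frequencies of order $1/\varepsilon$ will dominate. For $s>0$ put
$$\mathfrak m(s)=\frac8\pi\int_0^\infty\frac{dt}{s^2t^2\big(\coth(s^2/4)+\coth(s^2t^2/4)\big)}.$$
Since $\coth x>1/x$, the integrand is strictly less than $1/(4(1+t^2))$. It converges to this function as $s\to0$. Hence $\mathfrak m$ is continuous and

$$\mathfrak m(s)<1\quad\text{for all }s>0,\qquad\mathfrak m(0+)=1.\tag{4.8}$$

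The next lemma says that the scheme feels only the fraction $\mathfrak m(k\varepsilon)$ of a boundary oscillation of frequency $k$.

**Lemma 4.9.** *Fix $\Lambda\ge2$. For $1/\Lambda\le k\varepsilon\le\Lambda$,*
$$k^\alpha J^h_k=\tfrac14W\,\mathfrak m(k\varepsilon)+o(1),\qquad k^\alpha J_k=\tfrac14W+o(1).$$

*Proof.* For $t\ge0$ and $|x|\le3$, put $P(x,t)=p^h(x,\varphi(x)+\min(\varepsilon t,1))$. Extend it to all $x$ by projecting $x$ onto that ball. By Proposition 3.2,
$$|P(x,t)-P(x',t')|\le C(\varepsilon+|x-x'|+\varepsilon|t-t'|)^\alpha.$$
Let $\zeta$ be standard Gaussian in $\mathbb R^{d-1}$, and define
$$\delta=\frac{\varphi(x+\varepsilon\zeta)-\varphi(x)}\varepsilon,\qquad I[G](x)=\mathbb E\int_0^\infty P(x+\varepsilon\zeta,t')\,G(t'+\delta)\,dt'.$$
Let $\beta$ be a real Brownian motion and $\gamma_j$ the density of $\beta_j$. Set
$$G_t(s)=\gamma_1(t-s)+\gamma_1(t+s),\qquad G_*(s)=2\mathbb E(s+\beta_1)^-=\mathbb E|s+\beta_1|-s.$$

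A step that starts at height $\varepsilon t'$ above the graph at $x+\varepsilon\zeta$, and moves horizontally to $x$, ends at a height distributed as $\varepsilon|t'+\delta+\beta_1|$. So for $|x|\le1$ the density of $\ell^h$ is $I[G_*]+O(e^{-c/h})$, and stationarity gives
$$P(x,t)=I[G_t](x)+O(\varepsilon^{1+\alpha}(1+t)).$$
Indeed, the error is exponentially small for $\varepsilon t\le1/2$, and it is $O(\varepsilon^\alpha)$ for larger $t$ by the bound on the increments of $P$.

We now linearize in $\delta$. Let $G$ be $G_t$, or $G_*$ with $t=0$. Since $|\delta|\le C\eta|\zeta|$, replacing $P(x+\varepsilon\zeta,t')$ by $P(x)$ in front of $G(t'+\delta)-G(t')$ gives
$$I[G]=\mathbb E\int_0^\infty P(x+\varepsilon\zeta,t')G(t')dt'-P(x)\,\mathbb E\int_0^\delta G+O(\eta\varepsilon^\alpha(1+t)).$$
Write $\int_0^sG=G(0)s+\mathcal N(s)$, so that $|\mathcal N'(s)|\le C|s|$. We have $|\delta-\nabla\varphi\cdot\zeta|\le C\varepsilon^\alpha|\zeta|^{1+\alpha}$. Therefore
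$$\mathbb E\mathcal N(\delta)=\mathbb E\mathcal N(\nabla\varphi\cdot\zeta)+O(\eta\varepsilon^\alpha).$$
By parity, the last expectation is $0$ for $G_t$ and $-\frac12|\nabla\varphi|^2$ for $G_*$.

Put $\langle F\rangle=\int\omega\cos(kx_1)F\,dx$ and $\mu=e^{-k^2h/2}$. Let $A(t)=\langle P(\cdot,t)\rangle$, extended evenly to $\mathbb R$. Moving the Gaussian convolution onto $\omega\cos kx_1$ gives
$$\langle\mathbb EP(\cdot+\varepsilon\zeta,t)\rangle=\mu A(t)+O(\varepsilon).$$
By (4.4), $\langle P|\nabla\varphi|^2\rangle=o(1)\varepsilon^\alpha$. Finally,
$$\mathbb E\delta=-\psi\sum_{k'}\varepsilon^{-1}(1-e^{-k'^2h/2})\,k'^{-1-\alpha}\cos k'x_1+O(\varepsilon).$$
The coefficients of this series have sum $O(\varepsilon^\alpha)$. In the products $\cos kx_1\cos k'x_1$, all frequencies are at least $k/2$, except for the constant term when $k'=k$. So (4.3) and (4.4) give
$$\langle P\,\mathbb E\delta\rangle=-B_0+o(1)\varepsilon^\alpha,\qquad B_0=\frac{(1-\mu)W}{2\varepsilon k^{1+\alpha}}.$$

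We have obtained the two equations
$$A=\mu\,\gamma_1*A+2B_0\gamma_1+o(1)\varepsilon^\alpha(1+|t|),$$
$$J_k^h=\mu\int_0^\infty AG_*+B_0G_*(0)+o(1)\varepsilon^\alpha.$$
The function $A$ is bounded and $\mu\le e^{-1/(2\Lambda^2)}<1$. Iterating the first equation gives
$$A=2B_0\sum_{j\ge1}\mu^{j-1}\gamma_j+o(1)\varepsilon^\alpha(1+|t|).$$
Since $\mathbb EG_*(|\beta_j|)=\mathbb E|\beta_{j+1}|-\mathbb E|\beta_j|$, the second equation becomes
$$J_k^h=B_0\sum_{j\ge0}\mu^j\big(\mathbb E|\beta_{j+1}|-\mathbb E|\beta_j|\big)+o(1)\varepsilon^\alpha.$$
Insert $\mathbb E|\beta_j|=\frac2\pi\int_0^\infty(1-e^{-jt^2/2})t^{-2}dt$ and sum the geometric series. The identity
$$\frac{(1-e^{-u})(1-e^{-u'})}{1-e^{-u-u'}}=\frac2{\coth(u/2)+\coth(u'/2)}$$
then gives the first assertion.

For the second, fix a small $s>0$ and use the step $h'=(s/k)^2$, which tends to $0$ with $h$. Theorem 3.5 gives
$$k^\alpha|J_k-J_k^{h'}|\le Ck^{1+2\alpha}\Gamma(h')=Cs^{1+2\alpha}.$$
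By the first assertion, applied to $h'$, we get $k^\alpha J_k=\frac14W\mathfrak m(s)+O(s)+o(1)$. Let $s\to0$ and use (4.8). ∎

By Lemma 4.5, the frequencies with $k\varepsilon\le1/\Lambda$ contribute $(O(\Lambda^{2\alpha-1})+o(1))\Gamma(h)$ to the bias. Those with $k\varepsilon>\Lambda$ contribute $O(\Lambda^{-1-\alpha})\Gamma(h)$. Therefore

$$\frac{\pi^h(f)-\pi(f)}{h^{1/2+\alpha}}=\frac W4\sum_{1/\Lambda<k\varepsilon\le\Lambda}\frac{1-\mathfrak m(k\varepsilon)}{(k\varepsilon)^{1+2\alpha}}+O(\Lambda^{2\alpha-1})+o(1).\tag{4.10}$$

All terms of the sum are positive by (4.8). For every small $h$, one of them has $1\le k\varepsilon\le2$. So the sum is bounded below by a positive constant independent of $\Lambda$ and $j_0$. Choose $\Lambda$ large, and then $j_0$ large. We obtain $|\pi^h(f)-\pi(f)|\ge c\,\Gamma(h)$ for all small $h$.

### 4.3. The case $\alpha=1/2$.

Now $\tau=1/2$ and $\lambda=e^{i\pi/6}$. All frequencies well below $1/\varepsilon$ will contribute about the same amount.

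**Lemma 4.11.** *For $k\varepsilon\le1$, put $\eta_k=\eta+N^{\alpha-1}+(k\varepsilon)^\alpha$. Then*
$$\pi^h(\mathcal Rv_k)=hk^{2-\alpha}\Big(\frac{i\tau\lambda^2}8W+O(\eta_k)+o(1)\Big).$$

*Proof.* We first treat the interior terms. Let $B$ be $\mathcal T\omega$ or $\mathcal T^2\omega$, and let $w=(w',w_d)$ with $|w|\le1$. Integrating first in $x_d$ gives
$$k\,\pi^h\big((BE_k)(\cdot+w)\big)=e^{ikw_1-\lambda kw_d}\int e^{ikx_1}B(x+w')F(x)dx+O(\eta e^{-ck+Ck|w|}),$$
where
$$F(x)=e^{-\lambda k(\varphi(x)-\varphi_k(x+w'))}\int_0^1ke^{-\lambda kt}p^h(x,\varphi(x)+t)dt.$$
On $\{|x|\le3\}$, (4.6) and Proposition 3.2 give $|F|\le Ce^{Ck|w|}$ and $\operatorname{osc}_kF\le Ck^{-\alpha}e^{Ck|w|}$. By (4.4) and (4.7),
$$k\,\pi^h\big((BE_k)(\cdot+w)\big)=O(\eta_kk^{-\alpha}e^{Ck|w|}).$$

Apply this first with $w=0$, and then with $w=\sqrt{th}\,\sigma\xi$ in (2.11). Since $k\varepsilon\le1$, the factor $e^{Ck|w|}$ has bounded expectation. The event $|w|>1$ and the operator $\mathcal R_3$ contribute $O(e^{-c/h})$. We find
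$$\pi^h(\mathcal Lv_k)=O(\eta_kk^{-\alpha}),\qquad\pi^h(\mathcal R_1v_k+\mathcal R_3v_k)=O(\eta_khk^{2-\alpha}).$$

From now on, $E_k$ is evaluated on the graph. The other part of $\partial D$ carries a factor $e^{-ck}\le C\eta k^{-\alpha}$ and is absorbed in the errors. By (2.4) and Lemma 4.5(3), $\ell^h(Vv_k)=O(\eta_kk^{-\alpha})$. Hence

$$\int\varsigma^2P\omega E_k\,dx=O(\eta_kk^{-\alpha}).\tag{4.12}$$

For $v_k$, the function $\Theta$ in (2.6) equals $2\omega E_k\big(\sinh(\lambda ks)/(\lambda k)-s\big)$ on the graph. Since $\int_0^\infty s^3\bar\Phi(s)ds=3/8$,
$$\frac2h\int_0^\infty\bar\Phi\Big(\frac s{\varepsilon\varsigma}\Big)\Big(\frac{\sinh\lambda ks}{\lambda k}-s\Big)ds=hk^2\Big(\frac{\lambda^2}8\varsigma^4+hk^2U(\varsigma)\Big).$$
Here $U$ is bounded in $C^1([1/2,2])$, uniformly for $k\varepsilon\le1$. By (4.4), $\int U(\varsigma)P\omega E_k\,dx=O(k^{-\alpha})$. The error term of Lemma 2.2(2) contributes $O(hk^2\varepsilon^\alpha)$. Using (4.12) to subtract $\varsigma^2$, we obtain
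$$\pi^h(\mathcal R_2v_k)=\frac{\lambda^2}8hk^2\int(\varsigma^4-\varsigma^2)P\omega E_k\,dx+O(\eta_khk^{2-\alpha}).$$

Since $\varsigma^4-\varsigma^2=O(\eta)$, we may replace $E_k$ by $e^{ikx_1}$ in this integral at a cost $O(\eta k^{-\alpha})$. Next, $\varsigma^4-\varsigma^2+2\tau\partial_1\varphi$ is a polynomial in $\nabla\varphi$ without constant or linear terms. By (4.4), it also contributes $O(\eta k^{-\alpha})$.

Finally, expand $\partial_1\varphi$ by (4.2). The only resonant term of order $k^{-\alpha}$ comes from $-k^{-\alpha}\psi\sin kx_1$. By (4.4), all the other terms together contribute $O(\eta k^{-\alpha})$. Thus
$$-2\tau\int\partial_1\varphi\,P\omega e^{ikx_1}dx=i\tau k^{-\alpha}\int\omega\psi P\,dx+O(\eta k^{-\alpha}).$$
The lemma follows from (4.3). ∎

We have $\operatorname{Re}(i\tau\lambda^2/8)=-\sqrt3/32$ and $k^{-1-\alpha}k^{2-\alpha}=1$. The number of frequencies $k\le1/\varepsilon$ is asymptotic to $\ln(1/h)/(2\ln N)$, and $\sum_{k\le1/\varepsilon}(k\varepsilon)^\alpha\le C$. The higher frequencies contribute $O(h)$ by Lemma 4.5(2). Lemmas 4.5 and 4.11 therefore give

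$$\pi^h(f)-\pi(f)=\frac{h\ln(1/h)}{2\ln N}\Big(-\frac{\sqrt3}{32}W+O(N^{-1/2})+o(1)\Big).\tag{4.13}$$

Choose $N$ large, and then $j_0$ large. Again $|\pi^h(f)-\pi(f)|\ge c\,\Gamma(h)$ for all small $h$.

*End of the proof of Theorem 1.7.* In both cases the domain is now fixed. By Newton's theorem for radial densities, $f-\delta_y=\mathcal LF$ for some integrable $F$ supported in $\mathcal E$. Since $\mathcal L^*p=0$ in $D$, we have $\pi(f)=p(y)$. By (3.7), $\pi^h(f)=p^h(y)+O(h)$. As $h/\Gamma(h)\to0$, the lower bound passes to $|p^h(y)-p(y)|$. ∎

## 5. Lower bounds for the estimation error.

We keep the examples of Section 4. By (4.3), we may take $j_0$ so large that $p^h$ is bounded below uniformly for small $h$.

**Theorem 5.1.** *In these examples there exist $c,C,h_0,T_0>0$ such that the following holds for $h\le h_0$.*

*(1) If the scheme starts from $\pi^h$ and $nh\ge T_0$, then*
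$$c\Big(\frac1{nh}+\Gamma(h)^2\Big)\le\mathbb E|\hat\pi^h_n(f)-\pi(f)|^2\le C\Big(\frac1{nh}+\Gamma(h)^2\Big).$$
*As $n\to\infty$, the minimum over these steps is of order $n^{-(1+2\alpha)/(2+2\alpha)}$ if $\alpha<1/2$, and of order $(\ln n/n)^{2/3}$ if $\alpha=1/2$.*

*(2) For every starting point $x$, every kernel $K$ as in (1.4), and all bandwidths with $b_n\to0$ and $nb_n^d\to\infty$,*
$$\liminf_{n\to\infty}\mathbb E_x|\hat p^{n,h}(y)-p(y)|^2\ge c\,\Gamma(h)^2.$$

*Proof.* (1) The bias is of order $\Gamma(h)$ by Theorems 1.6 and 1.7. It remains to show that the variance is of order $1/(nh)$.

We use the inequality of Ponce (2004). In a bounded connected Lipschitz domain, for small $\varepsilon$ and all $F\in L^2(D)$ with mean $F_D$,
$$\int_D|F-F_D|^2\le C\varepsilon^{-d-2}\iint_{D\times D}\mathbf 1_{|x-x'|\le\varepsilon}\,|F(x)-F(x')|^2dx\,dx'.$$
With norms in $L^2(\pi^h)$, we have
$$\|F\|^2-\|P^hF\|^2=\frac12\int\pi^h(dw)\iint|F(x)-F(x')|^2P^h(w,dx)P^h(w,dx').$$
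Restrict the integral to $|w-x|\le\varepsilon$ and $|x-x'|\le\varepsilon$, and use $c\le p^h\le C$ and $T_h\ge G_h$. This gives

$$\|F\|^2-\|P^hF\|^2\ge ch\operatorname{Var}_{\pi^h}F.\tag{5.2}$$

So $P^h$ contracts centred functions by a factor $1-ch$. Hence $\operatorname{Var}\hat\pi^h_n(F)\le C\|F\|_\infty^2/(nh)$ for every bounded $F$.

For the lower bound, let $u$ solve $\mathcal Lu=f-\pi(f)$ with $Vu=0$. Taylor's formula in (2.6), applied to a $C^{2,\alpha}$ extension of $u$, gives $\|\mathcal Ru\|_\infty\le C\varepsilon^\alpha$. We have
$$nh\big(\hat\pi^h_n(f)-\pi(f)\big)=u(X^h_{(n+1)h})-u(X^h_h)-M_n-nh\,\hat\pi^h_n(\mathcal Ru),$$
where $M$ is a centred martingale with $\mathbb EM_n^2=n(\|u\|^2-\|P^hu\|^2)$. Since $u$ is not constant, (5.2) gives $\mathbb EM_n^2\ge cnh$.

The standard deviation of the left side is thus at least $(c-C\varepsilon^\alpha)\sqrt{nh}-C$. This is the required bound for small $h$ and large $nh$. Minimizing $1/(nh)+\Gamma(h)^2$ gives the stated orders.

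(2) For fixed $h$, Doeblin's theorem gives
$$\mathbb E_x\hat p^{n,h}(y)-\int K(w)p^h(y-b_nw)dw=O\big(1/(nb_n^d)\big).$$
By (3.7) and the continuity of $\tilde p^h$, every limit point of $\mathbb E_x\hat p^{n,h}(y)$ lies within $O(e^{-c/h})$ of $p^h(y)$. Theorem 1.7 and Jensen's inequality conclude the proof. ∎

## 6. Overall conclusions.

For uniformly elliptic smooth coefficients and a smooth transversal reflection field, the symmetrized Euler scheme keeps first order accuracy for the interior invariant density on $C^{1,\alpha}$ domains with $\alpha>1/2$. In the worst case a logarithm is lost at $\alpha=1/2$, and the order is exactly $1/2+\alpha$ below that value. The loss already occurs for Brownian motion, whose Euler increments are exact, so it is due to the boundary alone.

The smoothness of $V$ is used throughout, so normal reflection on a boundary that is merely $C^{1,\alpha}$ is not covered. The lower bounds concern the symmetrized scheme. They do not rule out better rates for schemes that resolve the boundary below the scale $\sqrt h$.
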